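\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Bounds on Randomization in Additive Stochastic Games with Risk-sensitive Ergodic Cost Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how many actions the players have to mix in a stationary Nash equilibrium of an $N$-person discrete-time stochastic game with risk-sensitive ergodic cost. We assume compact action spaces, bounded costs, transition densities bounded above and away from zero, and costs and transitions that are additive and continuous in the actions. For two players, three actions per player and state suffice whenever a stationary equilibrium exists, and both players may need three. For $N\ge3$ the answer depends on the state space. On countable spaces the sharp bounds are $N+2$ actions for one player and $3N$ for all players together. On Polish spaces, among games that have a stationary equilibrium, they are $2N-1$ and $N^2+N-1$. In both cases we find every vector of support sizes that a game can force at a state.
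\end{abstract}

\noindent{\bf Key Words}: Nonzero-sum game, risk-sensitive ergodic cost, additive transitions, stationary equilibrium, support size

\noindent{\bf Mathematics Subject Classification}: 91A15, 91A50

\section{Introduction}
We study nonzero-sum stochastic games with risk-sensitive ergodic cost whose costs and transitions are additive in the actions of the players (the ARAT condition). Bose, Pal, Pradhan and Saha \cite{BPPS} considered such games with two players on a Polish state space and sought equilibria in randomized stationary strategies. We ask how far the randomization can be reduced, for any number $N$ of players, when the transition densities are bounded above and away from zero. We find all vectors $(k_1,\dots,k_N)$ for which some game has stationary equilibria, and in all of them each player $i$ mixes at least $k_i$ actions at a given state. For $N=2$ these are the vectors with $k_1,k_2\le3$. For $N\ge3$ the extreme values are as follows.
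\begin{center}
\begin{tabular}{l|cc}
state space & largest $k_i$ & largest $k_1+\dots+k_N$\\ \hline
finite or countable & $N+2$ & $3N$\\
Polish & $2N-1$ & $N^2+N-1$
\end{tabular}
\end{center}
The lower bounds hold with finite action sets, arbitrarily small costs, and densities arbitrarily close to one.

One attraction of the ARAT condition is that it leads to simple equilibria. Under a risk-neutral criterion the one-shot games in the optimality equations are additive. To preserve the $N$ costs and the $N$ total masses one has to solve $2N$ linear equations, so $2N$ actions in all suffice at each state, whatever the state space. Under the risk-sensitive criterion a one-shot cost is a product of exponentials multiplied by a sum, and the equations to be preserved are nonlinear. Our results measure the effect of this. The amount of randomization stays linear in $N$ on countable state spaces, and becomes quadratic on general ones.

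Risk-neutral ARAT games on general state spaces go back to Himmelberg, Parthasarathy, Raghavan and Van Vleck \cite{HPRV}; the ergodic criterion is treated in \cite{GB}. The closest earlier result is that of Raghavan, Tijs and Vrieze \cite{RTV} for finite two-person risk-neutral ARAT games. They show that pure stationary equilibria need not exist, and that two actions per player and state suffice whenever there is a stationary equilibrium. For one-shot games of low rank, Carath\'eodory's theorem gives support bounds \cite{LMM,SOP}, and our upper bound $2N-1$ is an instance of that argument. Risk-sensitive ergodic games are studied in \cite{BR} in the zero-sum case and in \cite{BG} in the nonzero-sum case with countably many states. We know of no earlier sharp support bounds for them. On general state spaces, discounted games can fail to have stationary equilibria \cite{Levy,LM}. The same happens here. As a by-product of our construction we obtain a two-person game that satisfies all the hypotheses of \cite[Theorem 4.1]{BPPS} and has no stationary equilibrium (Remark \ref{rem:none}). This is why our upper bound on Polish spaces assumes that one exists. We use no result of \cite{BPPS}.

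In the one-shot games, the opponents affect each player through only two numbers. The general upper bound comes from deforming an equilibrium while controlling these numbers. The better bound on countable spaces comes from Sard's theorem, used as in \cite{Harsanyi,HL}. The finite examples consist of threshold gates, in the spirit of \cite{DGP}, arranged in cycles like Jordan's version of matching pennies \cite{Jordan}. For the quadratic lower bound we attach to a one-shot game a continuum of states on which measurable equilibrium play is impossible unless the one-shot costs are close to prescribed values. Ergodic obstructions to measurable equilibria appear in \cite{Simon,Levy}. Here the obstruction is produced by transitions with bounded densities, through a positive definite kernel.

Section 2 describes the model, and Section 3 treats the optimality equations. The upper bounds are proved in Section 4. Sections 5 and 6 contain the matching lower bounds.

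\section{The Game Model}
A game with $N\ge2$ players is given by
\[
\{X,\ A_1,\dots,A_N,\ P,\ c_1,\dots,c_N\},
\]
where
\begin{itemize}
\item the state space $X$ is Polish;
\item the action space $A_i$ of player $i$ is compact metric, and $A=A_1\times\dots\times A_N$;
\item $P$ is a Borel transition kernel from $X\times A$ to $X$;
\item the cost $c_j:X\times A\to\mathbb R$ of player $j$ is Borel, and $|c_j|\le\bar c$.
\end{itemize}
A strategy of player $i$ assigns to each history, in a Borel way, an element of $\mathcal P(A_i)$, the space of probability measures on $A_i$ with the weak topology. The players randomize independently. A stationary strategy is a Borel map $\Phi_i:X\to\mathcal P(A_i)$. Functions of actions are extended to mixed actions by integration. We write $\nu(f)=\int f\,d\nu$ and $Pf(x,a)=\int f(y)P(dy|x,a)$.

\noindent{\bf Ergodic cost criterion:} Under a strategy profile $\pi$, the cost of player $j$ is
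\[
J_j^\pi(x)=\limsup_{n\to\infty}\frac1n\ln E_x^\pi\Big[e^{\sum_{t=0}^{n-1}c_j(x_t,a_t)}\Big].
\]
The risk parameter $\theta>0$ has been absorbed in the costs.

\noindent{\bf Nash equilibrium:} A profile is a Nash equilibrium if no player can lower his cost, from any initial state, by changing to any other strategy.

\noindent{\bf Support sizes:} For $\varphi\in\prod_i\mathcal P(A_i)$ let
\[
k(\varphi)=(|\supp\varphi_1|,\dots,|\supp\varphi_N|).
\]
Vectors are compared coordinatewise. Let $\mathbb N=\{1,2,\dots\}$. A game \emph{forces} $k\in\mathbb N^N$ if it has a stationary Nash equilibrium, and there is a state $x^*$ with $k(\Phi(x^*))\ge k$ for every stationary Nash equilibrium $\Phi$.

We define two subsets of $\mathbb N^N$. For $N=2$ let $\mathcal K_0=\mathcal K=\{1,2,3\}^2$. For $N\ge3$ let
\begin{align*}
\mathcal K_0&=\Big\{k:\ \sum_i(k_i-2)^+\le N\Big\},\\
\mathcal K&=\Big\{k:\ \sum_i(k_i-N)^+\le N-1,\ \ \max_ik_i\le2N-2\Big\}\\
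&\qquad\cup\big\{k:\ k\le\text{some permutation of }(2N-1,2,\dots,2)\big\}.
\end{align*}
These sets are finite and closed under decreasing a coordinate. For any set $\mathcal D$ with these two properties, $\{\varphi:k(\varphi)\in\mathcal D\}$ is compact.

All games in this paper satisfy the next two assumptions.

\begin{assumption}\label{as:arat}
We have
\[
c_j(x,a)=\sum_ic_{ji}(x,a_i),\qquad P(\cdot|x,a)=\sum_iP_i(\cdot|x,a_i),
\]
where the $c_{ji}$ are bounded Borel functions and the $P_i$ are substochastic kernels. The functions $c_{ji}(x,\cdot)$ and $P_if(x,\cdot)$ are continuous for every $x$ and every bounded Borel $f$.
\end{assumption}

\begin{assumption}\label{as:erg}
There are $\lambda\in\mathcal P(X)$ and $\kappa>1$ such that $\kappa^{-1}\lambda\le P(\cdot|x,a)\le\kappa\lambda$ for all $x$ and $a$.
\end{assumption}

\begin{rem}\label{rem:as}
Assumption \ref{as:erg} is stronger than the ratio condition of \cite{BPPS}, which compares densities only under the same actions. In our examples the action sets are finite and $\lambda$ charges every nonempty open set. For $N=2$ they therefore satisfy all the assumptions of \cite{BPPS}, after a constant is added to the costs.
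\end{rem}

\section{Solution to the optimality equations}
In this section we reduce the study of stationary equilibria to that of one-shot games. Let $\mathbb B_+$ be the set of positive Borel functions on $X$ that are bounded and bounded away from zero. Put $\delta=\kappa^{-1}e^{-\bar c}$. Given functions $W_1,\dots,W_N$, the one-shot game at $x$ has the costs
\[
C_j(x,a)=e^{c_j(x,a)}PW_j(x,a).
\]
We use the following selection theorem \cite[Theorem 18.19]{AB}. If $F(x,t)$ is Borel in $x$ and continuous in $t$, where $t$ ranges over a compact metric space, then $\min_tF(x,t)$ is Borel and is attained by a Borel selector.

Fix a player $j$ and stationary strategies $\Phi_{-j}$ of the others, and let
\[
\mathcal T_jW_j(x)=\min_{a_j\in A_j}C_j(x,a_j,\Phi_{-j}(x)).
\]
The next result is of a standard type \cite{DS}. We include a short proof by Hopf's oscillation argument \cite{Hopf}.

\begin{prop}\label{prop:eigen}
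There are $\Lambda>0$ and $W\in\mathbb B_+$ with $\mathcal T_jW=\Lambda W$.
\end{prop}
\begin{proof}
On bounded nonnegative functions $\mathcal T=\mathcal T_j$ is superadditive and positively homogeneous, and $\delta\lambda(W)\le\mathcal TW\le\delta^{-1}\lambda(W)$. If $W,W'\in\mathbb B_+$ and $\alpha W'\le W\le\alpha'W'$ with $\alpha>0$, then
\[
\alpha\mathcal TW'+\delta\lambda(W-\alpha W')\le\mathcal TW\le\alpha'\mathcal TW'-\delta\lambda(\alpha'W'-W).
\]
So $\mathcal TW/\mathcal TW'$ takes its values in a subinterval of $[\alpha,\alpha']$ of length $(1-\delta^2)(\alpha'-\alpha)$. Hence $\mathcal T^{n+1}1/\mathcal T^n1$ converges uniformly, at a geometric rate, to a constant $\Lambda>0$. It follows that $\Lambda^{-n}\mathcal T^n1$ converges uniformly to some $W\in\mathbb B_+$, and $\mathcal TW=\Lambda W$.
\end{proof}

\begin{thm}\label{thm:opt}
A stationary profile $\Phi$ is a Nash equilibrium if and only if there are $W_1,\dots,W_N\in\mathbb B_+$ such that, with $\Lambda_j=\lambda(W_j)$,
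\begin{equation}\label{opt}
\Lambda_jW_j(x)=C_j(x,\Phi(x))=\min_{a_j}C_j(x,a_j,\Phi_{-j}(x)),\qquad j=1,\dots,N,
\end{equation}
for $\lambda$-a.e.\ $x$. In that case $J_j^\Phi\equiv\ln\Lambda_j$, and we may take $\delta\le W_j\le\delta^{-1}$.
\end{thm}
\begin{proof}
Suppose that $\mathcal T_jW_j=\Lambda_jW_j$ a.e. The states $x_n$, $n\ge1$, almost surely avoid any given null set. So, against $\Phi_{-j}$, the process
\[
\Lambda_j^{-n}e^{\sum_{t<n}c_j(x_t,a_t)}W_j(x_n),\qquad n\ge1,
\]
is a submartingale under every strategy of player $j$. It is a martingale under a stationary strategy that attains the minimum a.e. Thus $\ln\Lambda_j$ is the least cost of player $j$, and such a strategy achieves it. This proves sufficiency.

Conversely, let $\Phi$ be an equilibrium. Take $(\Lambda_j,W_j)$ from Proposition \ref{prop:eigen}, scaled so that $\lambda(W_j)=\Lambda_j$. Let $Q$ be the linear operator $f\mapsto(e^{c_j}Pf)(\cdot,\Phi(\cdot))$. Then $g=QW_j-\Lambda_jW_j\ge0$. If $\lambda(g)>0$, then
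\[
Q^2W_j\ge\Lambda_j^2W_j+\delta\lambda(g)\ge(\Lambda_j^2+\gamma)W_j
\]
for some $\gamma>0$. This gives $J_j^\Phi>\ln\Lambda_j$, a contradiction. So \eqref{opt} holds a.e. It implies the bounds on $W_j$ a.e., and $W_j$ can be changed on a null set.
\end{proof}

\section{Existence of Nash equilibrium with small supports}
Fix $x\in X$ and $W_1,\dots,W_N\in\mathbb B_+$. Define continuous functions on $A_i$ by
\[
m_{ji}=e^{c_{ji}(x,\cdot)},\qquad n_{ji}=e^{c_{ji}(x,\cdot)}P_iW_j(x,\cdot).
\]
For a mixed profile $\varphi$ put
\[
M_j=\prod_{i\ne j}m_{ji}(\varphi_i),\qquad s_j=\sum_{i\ne j}\frac{n_{ji}(\varphi_i)}{m_{ji}(\varphi_i)}.
\]
Assumption \ref{as:arat} and independence give
\begin{equation}\label{rank}
C_j(x,a_j,\varphi_{-j})=M_j\,e^{c_{jj}(x,a_j)}\big(P_jW_j(x,a_j)+s_j\big).
\end{equation}
Let $h_j(s)$ be the minimum of $n_{jj}+s\,m_{jj}$ over $A_j$, and let $B_j(s)$ be the set of minimizers. The function $h_j$ is continuous and increasing. By \eqref{rank}, $\varphi$ is an equilibrium of the one-shot game if and only if $\supp\varphi_j\subset B_j(s_j)$ for all $j$. Its costs are then $M_jh_j(s_j)>0$.

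\begin{lem}\label{lem:reduce}
For every equilibrium of the one-shot game there is an equilibrium $\varphi$ with the same costs and with $k(\varphi)\in\mathcal K$.
\end{lem}
\begin{proof}
Consider the profiles that are carried by the supports of the given equilibrium and have the same $(M,s)$. All of them are equilibria with the same costs. Player $i$ enters $(M,s)$ only through the vector
\[
z_i=(m_{ji}(\varphi_i),n_{ji}(\varphi_i))_{j\ne i}\in\mathbb R^{2N-2}.
\]
By Carath\'eodory's theorem some of these profiles have finite supports. Choose one with the least total number of atoms. Let $S_i$ be its supports and $k_i=|S_i|$.

Let $Z$ be the compact set of profiles carried by $S_1,\dots,S_N$ with the given $(M,s)$. By minimality, every point of $Z$ gives positive weight to every element of every $S_i$. In particular the affine map $\varphi_i\mapsto z_i$ is injective on $\mathcal P(S_i)$: otherwise we could move $\varphi_i$ along a line, staying in $Z$, until a weight vanished. Hence $k_i\le2N-1$. This settles the case $N=2$, so let $N\ge3$.

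\emph{Step 1: $\sum_i(k_i-N)^+\le N-1$.} Let $K_i$ be the space of signed measures $\chi_i$ on $S_i$ with total mass zero and $m_{ji}(\chi_i)=0$ for all $j\ne i$. Then $\dim K_i\ge(k_i-N)^+$. Adding $\chi\in\bigoplus_iK_i$ to $\varphi$ leaves $M$ unchanged and adds to $s$ the vector
\[
\Xi_\varphi\chi=\Big(\sum_{i\ne j}\frac{n_{ji}(\chi_i)}{m_{ji}(\varphi_i)}\Big)_{j}\in\mathbb R^N.
\]
For $\varphi\in Z$ the linear map $\Xi_\varphi$ is injective, by the same argument with a line. So $\sum_i(k_i-N)^+\le N$.

Suppose that equality holds. Then $\Xi_\varphi$ is bijective and $\dim K_i=(k_i-N)^+$ for all $i$. Since $k_i\le2N-1$, two players, say 1 and 2, have $k_i>N$. For each of them the functions $1$ and $m_{ji}$, $j\ne i$, are linearly independent on $S_i$. Take $\varphi\in Z$ maximizing $m_{31}(\varphi_1)$. For $t>1$ close to 1, a small change of $\varphi_1$ and $\varphi_2$ multiplies $m_{31}$ by $t$, divides $m_{32}$ by $t$, and preserves all other $m_{ji}$ with $j\ne i$. It preserves $M$. Since $\Xi$ remains bijective near $\varphi$, a small element of $\bigoplus_iK_i$ then restores $s$. We obtain a point of $Z$ with larger $m_{31}$, a contradiction.

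If $\max_ik_i\le2N-2$, we are done. So let $k_1=2N-1$. If $k_i\le2$ for all $i\ne1$, we are again done. So let $k_2\ge3$.

\emph{Step 2: $k_2=3$ and $k_i=1$ for $i\ge3$.} Now $z_1$ ranges over a simplex of full dimension. After any small change by the others, player 1 can therefore restore $(M_j,s_j)_{j\ne1}$, or give it any nearby value, by a small change of his own. This does not affect $(M_1,s_1)$.

Suppose that a nonzero signed measure $\chi$ on $S_2$ has mass zero and $m_{12}(\chi)=n_{12}(\chi)=0$. Take a point of $Z$ that maximizes the weight of an action at which $\chi$ is positive. Moving $\varphi_2$ along $\chi$ and letting player 1 compensate gives a contradiction. Hence $k_2=3$, and $(m_{12},n_{12})$ ranges over a nondegenerate triangle.

It follows that any small change by players $3,\dots,N$ can be compensated: player 2 restores $(M_1,s_1)$, and then player 1 restores the rest. If $k_i\ge2$ for some $i\ge3$, maximizing one weight of player $i$ over $Z$ gives a contradiction.

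\emph{Step 3: removal of one more atom.} Fix $\varphi\in Z$, and let
\[
\Gamma=\{(r,\psi):\ r\ge s_3,\ \psi\in\mathcal P(B_3(r)),\ |\supp\psi|\le2\}.
\]
This is a closed subset of $[s_3,\infty)\times\mathcal P(A_3)$. Its sections are nonempty and connected, and $\mathcal P(A_3)$ is compact, so $\Gamma$ is connected.

Say that $(\varphi_1',\varphi_2')\in\mathcal P(S_1)\times\mathcal P(S_2)$ \emph{completes} $(r,\psi)\in\Gamma$ if the profile $(\varphi_1',\varphi_2',\psi,\varphi_4,\dots,\varphi_N)$ has the old values $(M_j,s_j)$ for $j\ne3$, and has the values $(M_3h_3(s_3)/h_3(r),\,r)$ for $j=3$. Such a profile is an equilibrium with the old costs.

Let $O\subset\Gamma$ consist of the points that are completed by a pair with supports exactly $S_1,S_2$. It contains $(s_3,\varphi_3)$. It is open in $\Gamma$, by the compensation in Step 2. It is not all of $\Gamma$, because $r$ is bounded on $O$. Hence some point of $\Gamma\setminus O$ lies in the closure of $O$. By compactness this point is completed by some pair, in which a weight must vanish. The resulting equilibrium has support sizes at most $(2N-2,3,2,1,\dots,1)$ or $(2N-1,2,2,1,\dots,1)$. Both vectors belong to $\mathcal K$.
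\end{proof}

\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{as:arat} and \ref{as:erg} hold. For every stationary Nash equilibrium there is a stationary Nash equilibrium $\Psi$ with the same costs such that $k(\Psi(x))\in\mathcal K$ for all $x\in X$.
\end{thm}
\begin{proof}
Take $W_1,\dots,W_N$ from Theorem \ref{thm:opt}. Let $\Psi(x)$ be a Borel minimizer of
\[
\sum_j\Big(\big|C_j(x,\varphi)-\Lambda_jW_j(x)\big|+\big|\min_{a_j}C_j(x,a_j,\varphi_{-j})-\Lambda_jW_j(x)\big|\Big)
\]
over the compact set $\{\varphi:k(\varphi)\in\mathcal K\}$. By Lemma \ref{lem:reduce} the minimum is zero a.e., so Theorem \ref{thm:opt} applies to $\Psi$.
\end{proof}

On countable state spaces we can do better if we do not insist on preserving the costs.

\begin{lem}\label{lem:generic}
Let $X$ and all $A_i$ be finite, and let $\lambda$ charge every state. Then \eqref{opt} has a solution. Moreover, fix all data except the own costs $c_{jj}(x,a_j)$. For Lebesgue almost every choice of these, every solution satisfies
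\begin{equation}\label{count}
\sum_i\big(|\supp\Phi_i(x)|-2\big)^+\le N\qquad\text{for all }x.
\end{equation}
\end{lem}
\begin{proof}
Consider the pairs $(\Phi,W)$ with $\delta\le W_j\le\delta^{-1}$. Send such a pair to the set of $(\Phi',W')$ in which each $\Phi_j'(x)$ is a best reply to $\Phi_{-j}(x)$ in the one-shot game, and $W_j'=\mathcal T_jW_j/\lambda(W_j)$. Kakutani's theorem gives a fixed point, which solves \eqref{opt}.

Now fix nonempty sets $S_i(x)\subset A_i$, of sizes $k_i(x)$, such that \eqref{count} fails for these sizes at some state $\bar x$. The pairs $(\Phi,W)$ with $\supp\Phi_i(x)=S_i(x)$ and $W_j>0$ form an open subset of an affine space of dimension
\[
d=\sum_{i,x}(k_i(x)-1)+N|X|=\sum_{i,x}k_i(x).
\]
If such a pair solves \eqref{opt}, then by \eqref{rank}
\[
c_{jj}(x,a_j)=\ln\frac{\lambda(W_j)W_j(x)}{M_j\,(P_jW_j(x,a_j)+s_j)},\qquad a_j\in S_j(x).
\]
The right sides do not involve the own costs. They define a smooth map from the above open set to $\mathbb R^d$.

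Varying $\Phi(\bar x)$ changes only the coordinates that belong to $\bar x$. For each $j$ there are $k_j(\bar x)$ of these, and they depend on $\Phi(\bar x)$ only through $(M_j,s_j)$. So the derivative in the directions of $\Phi(\bar x)$ has rank at most $\sum_j\min(k_j(\bar x),2)$. The failure of \eqref{count} says that this is less than $\sum_j(k_j(\bar x)-1)$, the number of these directions. Thus the derivative is singular everywhere, and the image is null by Sard's theorem. There are only finitely many choices of the sets $S_i(x)$.
\end{proof}

\begin{thm}\label{thm:countable}
Suppose Assumptions \ref{as:arat} and \ref{as:erg} hold and $X$ is finite or countable. Then there is a stationary Nash equilibrium $\Phi$ with $k(\Phi(x))\in\mathcal K_0$ for all $x\in X$.
\end{thm}
\begin{proof}
By Theorem \ref{thm:opt} we may prescribe pure actions at the $\lambda$-null states and delete them. Number the remaining states $1,2,\dots$, and let $\rho_n(x)=\min(x,n)$. Form a finite game on $\rho_n(X)$ by taking the images of $P_i$ and $\lambda$ under $\rho_n$, and by restricting the actions to finite $1/n$-nets. By Lemma \ref{lem:generic}, after a change of at most $1/n$ in the own costs, this game has a solution $(\Phi^n,W^n)$ of \eqref{opt} that satisfies \eqref{count}.

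The functions $W_j^n$ take values in $[\delta/e,e/\delta]$. Along a subsequence, $\Phi^n(x)\to\Phi(x)$ and $W_j^n(\rho_n(x))\to W_j(x)$ for every $x$. Moreover
\[
\sup_{x,a}\big|P(W_j^n\circ\rho_n-W_j)(x,a)\big|\le\kappa\,\lambda\big(|W_j^n\circ\rho_n-W_j|\big)\to0 .
\]
So the one-shot costs converge uniformly, and $(\Phi,W)$ solves \eqref{opt}. Condition \eqref{count} is closed, so $\Phi$ satisfies it. This proves the theorem for $N\ge3$. For $N=2$ apply Theorem \ref{thm:upper} to $\Phi$.
\end{proof}

\section{Lower bounds on a finite state space}
Fix $\kappa>1$ and $\bar c>0$. Decreasing them if necessary, we assume that $\kappa e^{\bar c}\le2$. We first describe a construction that is common to all our examples.

Let $Y$ be a Polish space with a finite measure $\mu$ of full support, and let the action sets be finite. Let $c_j(x,a)$, $b_j(x,a)$ and $f(x,a,y)$, for $x,y\in Y$, be bounded Borel functions. Suppose that each is a sum over $i$ of terms $c_{ji}$, $b_{ji}$, $f_i$ that depend on $a$ only through $a_i$. We specify $f$ through the functional
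\[
R(U)=\int_Yf(x,a,y)U(y)\,\mu(dy).
\]
Let $X$ consist of $Y$ and $2N$ further isolated states $o_j^\pm$, and let $o$ be the uniform distribution on the latter. For small $\eps>0$ put
\[
\lambda=\eps\mu+(1-\eps\mu(Y))\,o .
\]
Fix $\eta\in(0,1)$ with $|\ln(1\pm\eta)|\le\bar c$. At $o_j^\pm$ player $j$ pays $\ln(1\pm\eta)$, the others pay nothing, and $P_i=\lambda/N$. At $x\in Y$ the costs are $c_j$, and
\[
P_i(\cdot|x,a_i)=\frac\lambda N+\sum_j\frac{b_{ji}}{2\eta}\big(\delta_{o_j^+}-\delta_{o_j^-}\big)+\eps^2\big(f_i\mu-\mu(f_i)\,o\big).
\]
Thus $b_j$ acts as a deferred cost of player $j$, and $R$ lets the players respond to the values at other states.

\begin{lem}\label{lem:frame}
There is $\beta>0$, depending only on $N$, $\kappa$ and $\eta$ and on $\bar c$, with the following property. Let $|c_{ji}|,|b_{ji}|\le\beta$, and let $\eps$ be small in terms of $N$, $\kappa$, $\mu(Y)$ and a bound for the $f_i$. Then the game satisfies $|c_j|\le\bar c$ and Assumptions \ref{as:arat} and \ref{as:erg}. For each stationary Nash equilibrium $\Phi$ there are Borel functions $U_j:Y\to[-1,1]$ such that, with $\Lambda_j=1+\eps\mu(U_j)$, for $\mu$-a.e.\ $x$ the profile $\Phi(x)$ is an equilibrium of the one-shot game
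\begin{equation}\label{frame}
C_j=e^{c_j}\big(\Lambda_j+b_j+\eps^2R(U_j)\big),\quad\text{with costs }\Lambda_j(1+U_j(x)).
\end{equation}
Conversely, a stationary profile that has this property with all $U_j=0$ is a Nash equilibrium.
\end{lem}
\begin{proof}
Each $P_i$ has mass $1/N$. Its density with respect to $\lambda/N$ is $1+O(\eps)$ on $Y$, and $1+O(\beta/\eta)+O(\eps^2)$ at the states $o_j^\pm$. This gives the assumptions.

At $o_j^\pm$, equation \eqref{opt} says that $W_j=1\pm\eta$ and that $W_i=1$ for $i\ne j$. Hence $o(W_j)=1$. Put $U_j=W_j-1$ on $Y$. Then $\lambda(W_j)=1+\eps\mu(U_j)$, and $PW_j=\Lambda_j+b_j+\eps^2R(U_j)$ on $Y$. The rest is Theorem \ref{thm:opt}.
\end{proof}

In the examples, data that are not specified are zero. When a player is said to choose from a two-element set, we fix a map of his action set onto that set. A bar denotes the mean under the equilibrium mixed action.

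\begin{thm}\label{thm:finite}
For every $k\in\mathcal K_0$, $\kappa>1$ and $\bar c>0$, some game with finitely many states and actions satisfies Assumptions \ref{as:arat} and \ref{as:erg} with these constants and forces $k$.
\end{thm}
\begin{proof}
Increasing $k$ within $\mathcal K_0$, we may assume that $2\le k_i\le2N-1$ and $\sum_i(k_i-1)=2N$.

\emph{The actions.} Take $2N$ bits $a_\ell\in\{0,1\}$, indexed by $\ell=(j,1),(j,2)$ for $1\le j\le N$. Distribute them so that player $i$ owns $k_i-1$ bits, and owns neither $(i,1)$ nor $(i,2)$. Hall's marriage theorem allows this, since each player may receive $2N-2$ of the bits and any two players together may receive all of them. An action of a player is a choice of his bits.

For each $j$ single out one bit $\ell_j$ owned by player $j$. List the other $N$ bits as $\ell_1',\dots,\ell_N'$. Define a permutation $\varpi$ of the bits by $\varpi(j,1)=\ell_j'$ and $\varpi(j,2)=\ell_j$. Choose signs $\sigma_\ell\in\{\pm1\}$ whose product over each cycle of $\varpi$ is $-1$.

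The means of the distributions on $\{0,1\}^{k_i-1}$ with fewer than $k_i$ atoms lie in a finite union of hyperplanes. Choose numbers $q_\ell\in(0,1)$ so that, for each $i$, the vector of the $q_\ell$ that belong to player $i$ avoids this union. Put $t_\ell=a_\ell-q_\ell$.

\emph{The states.} Let $Y=\{x^*\}\cup\{y_j,y_j':1\le j\le N\}$, with counting measure. Let $\tau>0$ be small and $\eps=\tau^3$.
\begin{itemize}
\item At $y_j$, player $j$ chooses $\alpha=\pm1$. Put $R(U)=-\alpha U(x^*)$, and $b_i=\tau\alpha$ for $i\ne j$.
\item At $y_j'$, a fixed player $j'\ne j$ chooses $\alpha=\pm1$. Put $R(U)=-\alpha U(y_j)$, and $b_i=\tau\alpha$ for $i\ne j'$.
\item At $x^*$ put
\begin{gather*}
e^{c_j}=\frac{1+\tau\sigma_{j1}t_{j1}}{1+\tau a_{\ell_j}},\qquad b_j=\tau a_{\ell_j}+\tau^2\sigma_{j2}t_{j2},\qquad
R(U)=-\sum_ja_{\ell_j'}U(\hat y_j).
\end{gather*}
Here $\hat y_j=y_j'$ if player $j$ owns $\ell_j'$, and $\hat y_j=y_j$ otherwise.
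\end{itemize}
For small $\tau$, Lemma \ref{lem:frame} applies. A stationary equilibrium exists by Theorem \ref{thm:countable}.

\emph{The equilibria.} Take any stationary equilibrium. We claim that there is a constant $C$, depending only on $N$, such that for small $\tau$, at $x^*$,
\begin{equation}\label{gate}
\sigma_\ell\bar t_\ell>C\tau\ \Rightarrow\ \bar a_{\varpi(\ell)}=1,\qquad
\sigma_\ell\bar t_\ell<-C\tau\ \Rightarrow\ \bar a_{\varpi(\ell)}=0 .
\end{equation}
By \eqref{frame}, the expected cost of a pure action of player $j$ at $x^*$ is
\[
1+\tau\sigma_{j1}\bar t_{j1}+\tau^2\,\frac{\sigma_{j2}\bar t_{j2}+O(\tau)}{1+\tau a_{\ell_j}},
\]
where the term $O(\tau)$ does not depend on $a_{\ell_j}$. This gives \eqref{gate} for $\ell=(j,2)$.

It also gives $U_j(x^*)=\tau(\sigma_{j1}\bar t_{j1}+O(\tau))$. Suppose that $\sigma_{j1}\bar t_{j1}>C\tau$. Then $U_j(x^*)>0$, so $\alpha=1$ at $y_j$, and $U_i(y_j)>0$ for $i\ne j$. In turn $\alpha=1$ at $y_j'$, and $U_j(y_j')>0$. So the owner $i$ of $\ell_j'$ has $U_i(\hat y_j)>0$. His cost at $x^*$ is strictly decreasing in that bit, whatever the other bits are, so he sets it to 1. The other sign is symmetric. This proves \eqref{gate}.

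Take $\tau$ so small that $C\tau<\min(q_\ell,1-q_\ell)$ for all $\ell$. If $|\bar t_\ell|>C\tau$, then \eqref{gate} gives $|\bar t_{\varpi(\ell)}|>C\tau$ and $\sgn\bar t_{\varpi(\ell)}=\sigma_\ell\sgn\bar t_\ell$. Going once around the cycle reverses the sign of $\bar t_\ell$, which is impossible. Hence $|\bar a_\ell-q_\ell|\le C\tau$ for every $\ell$. For small $\tau$, the choice of the $q_\ell$ shows that player $i$ uses at least $k_i$ actions at $x^*$.
\end{proof}

\section{Lower bounds on a general state space}
To go beyond $\mathcal K_0$ we must destroy the equilibria given by Theorem \ref{thm:countable}. We do this with a device that admits only those equilibria of a given one-shot game whose costs are all close to 1.

Let $N\ge2$, let each $A_i$ be finite with at least two elements, and fix $0<\tau\le\min(\beta/2,1/4)$. Suppose that $c_j$ and $b_j$ are given at a state $x^*$, with summands bounded by $\beta$, and let $R=0$ there. Let $Y$ be the disjoint union of
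\[
\{x^*\}\cup\{y_j^\pm:1\le j\le N\},\qquad I=[0,1),\qquad\mathbb N\times[-2,2].
\]
The measure $\mu$ is counting measure on the first part, Lebesgue measure on $I$, and $2^{-n}dr$ on $\{n\}\times[-2,2]$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(I)$. Let $w_1,w_2,\dots$ be the Walsh functions; they form an orthonormal basis, and $|w_n|=1$. Let $Tx=2x\bmod1$, which preserves Lebesgue measure and is ergodic. Let $\xi=1$ on $[0,\frac12)$ and $\xi=-1$ on $[\frac12,1)$. For a function $U$ on $Y$ define the number
\[
\Theta(U)=\frac1{16N}\sum_j\big(U(y_j^+)+U(y_j^-)\big).
\]
The data at the new states are as follows.
\begin{itemize}
\item At $y_j^\pm$, player $j$ chooses $\alpha\in\{0,1\}$, and
\[
b_j=\eps^3\alpha,\qquad b_i=\tau\alpha\ \ (i\ne j),\qquad R(U)=\mp\alpha U(x^*).
\]
\item At $(n,r)$, player 1 chooses $\alpha\in\{0,1\}$, and
\[
b_1=\eps^22^{-n}|r|\alpha,\qquad b_2=\tau\alpha,\qquad R(U)=-2^{-n}\alpha\sgn(r)\,\langle w_n,U-\Theta(U)\rangle.
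\]
\item At $x\in I$, players 1 and 2 choose $\alpha=\pm1$ and $\alpha'=\pm1$ respectively, and
\begin{gather*}
c_1=-\ln(1+\tau\alpha),\qquad b_1=\tau\alpha+\tau\alpha',\qquad b_2=\tau\alpha,\qquad R(U)=\alpha'D_U(x),\\
D_U=\sum_n2^{-n}w_n\Big[\frac1\tau\int_{-2}^2\sgn(r)U(n,r)\,dr+\big\langle w_n,U-\tfrac32\xi\,(U\circ T)-\Theta(U)\big\rangle\Big].
\end{gather*}
\end{itemize}
Note that $\langle w_n,\xi\,(U\circ T)\rangle=\int_I\frac12\big(w_n(\frac y2)-w_n(\frac{y+1}2)\big)U(y)\,dy$. So all these functionals have kernels $f$ bounded independently of $\eps$, and Lemma \ref{lem:frame} applies for small $\eps$. Below, the constants in $O(\eps)$ depend only on $N$ and $\tau$.

\begin{prop}\label{prop:device}
For all small $\eps$ the following hold.
\begin{itemize}
\item[(i)] In every stationary Nash equilibrium, $|U_j(x^*)|\le\eps$ for all $j$.
\item[(ii)] If the one-shot game $e^{c_j}(1+b_j)$ at $x^*$ has an equilibrium in which all costs equal 1, then a stationary Nash equilibrium exists.
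\end{itemize}
\end{prop}
\begin{proof}
For (ii), play that equilibrium at $x^*$, play $\alpha=0$ at $y_j^\pm$ and at $(n,r)$, and choose $\alpha,\alpha'$ uniformly on $I$. Then \eqref{frame} holds with all $U_j=0$.

For (i), take any stationary equilibrium, and recall that $\Lambda_j=1+O(\eps)$. Statements about states hold $\mu$-a.e.

\emph{Step 1: the states $y_j^\pm$.} Here $U_i=\tau\bar\alpha+O(\eps)$ for $i\ne j$, and $U_j=O(\eps)$. Hence
\[
\Theta(U_1)+\Theta(U_2)=\tau t+O(\eps),
\]
where $t\in[0,\frac14]$ and $t\ge\bar\alpha(y_j^\pm)/(16N)$ for each of these states. If $\pm U_j(x^*)>\eps$, then $\bar\alpha(y_j^\pm)=1$. So it suffices to prove that $t=O(\eps)$.

\emph{Step 2: the states $(n,r)$.} Put $g_n=\langle w_n,U_1-\Theta(U_1)\rangle$, so that $|g_n|<2$. The cost of player 1 at $(n,r)$ is
\[
\Lambda_1+\eps^22^{-n}\alpha\,(|r|-\sgn(r)g_n).
\]
So, for a.e.\ $r$, he chooses $\alpha=1$ if $r$ lies between $0$ and $g_n$, and $\alpha=0$ otherwise. Also $\Lambda_2U_2(n,r)=\bar\alpha\,(\tau+O(2^{-n}\eps^2))$. Therefore
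\begin{equation}\label{relay}
\frac1\tau\int_{-2}^2\sgn(r)U_2(n,r)\,dr=\frac{g_n}{\Lambda_2}+\gamma_n,\qquad\sum_n|\gamma_n|=O(\eps).
\end{equation}

\emph{Step 3: the states in $I$.} Let $p(x)=\bar\alpha$ and $q(x)=\bar\alpha'$. The cost of $\alpha$ to player 1 is $1+(\tau q+O(\eps))/(1+\tau\alpha)$, where the error does not depend on $\alpha$. Hence, for some constant $C$,
\begin{equation}\label{sign}
|q|>C\eps\ \Rightarrow\ p=\sgn q .
\end{equation}
Put $\hat q=q/(1+\tau\sgn q)$. On $I$ we have $U_1=\tau\hat q+O(\eps)$ and $U_2=\tau p+O(\eps)$. By \eqref{relay}, the function $D=D_{U_2}$ equals $\sum_n2^{-n}\langle w_n,F\rangle w_n$, where
\begin{align*}
F&=\frac{U_1-\Theta(U_1)}{\Lambda_2}+\sum_n\gamma_nw_n+U_2-\tfrac32\xi\,(U_2\circ T)-\Theta(U_2)\\
&=\tau\big(\hat q+p-\tfrac32\xi\,(p\circ T)-t\big)+O(\eps).
\end{align*}
Where $D\ne0$, player 2 chooses $q=-\sgn D$. There $p=q$ by \eqref{sign}, so $|\hat q+p|\ge\frac95$, while $|\frac32\xi\,(p\circ T)+t|\le\frac74$. For small $\eps$ it follows that $DF\le0$ a.e. Hence
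\[
\sum_n2^{-n}\langle w_n,F\rangle^2=\langle D,F\rangle\le0 .
\]
So $F=0$ a.e., that is,
\begin{equation}\label{cocycle}
\hat q+p=\tfrac32\xi\,(p\circ T)+t+O(\eps).
\end{equation}

\emph{Step 4: ergodicity.} Suppose that $|p(Tx)|=1$. The right side of \eqref{cocycle} then has the sign of $\xi(x)p(Tx)$ and modulus at least $\frac54-O(\eps)$. So $\hat q(x)$ has that sign and modulus at least $\frac14-O(\eps)$, and \eqref{sign} gives $p(x)=\xi(x)p(Tx)$. Thus the set $E=\{|p|=1\}$ contains $T^{-1}E$ up to a null set. By ergodicity $E$ has measure 0 or 1.

If $E$ has measure 1, then for every $n$
\[
p=\xi\,(\xi\circ T)\cdots(\xi\circ T^n)\,(p\circ T^{n+1}).
\]
The conditional expectation of $p$ given the first $n$ binary digits is therefore zero for every $n$. So $p=0$, a contradiction.

Hence $E$ is null, and $q=O(\eps)$ a.e.\ by \eqref{sign}. Since $\xi$ is a fair sign independent of $p\circ T$, taking essential suprema in \eqref{cocycle} gives
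\[
\|p\|_\infty\ge\tfrac32\|p\|_\infty+t-O(\eps).
\]
So $t=O(\eps)$, as required.
\end{proof}

\begin{rem}\label{rem:none}
Take $N=2$, and at $x^*$ let $b_1\equiv\tau$ and $b_2=c_1=c_2=0$. Then \eqref{frame} gives $U_1(x^*)=\tau/\Lambda_1$, which contradicts (i) for small $\eps$. This game has no stationary Nash equilibrium. By Remark \ref{rem:as}, \cite[Theorem 4.1]{BPPS} does not hold as stated. The gap is in \cite[Lemma 4.1]{BPPS}, where convergence at a given state is deduced from weak-star convergence of strategies.
\end{rem}

It remains to find a one-shot game in which the cost vector $(1,\dots,1)$ requires large supports. Let $z=(z_1,\dots,z_N)$, where $z_i=(u_{ji},v_{ji})_{j\ne i}\in\mathbb R^{2N-2}$ is small, and put
\[
M_j(z)=\prod_{i\ne j}(1+u_{ji}),\qquad\tilde s_j(z)=\sum_{i\ne j}\frac{v_{ji}}{1+u_{ji}}.
\]

\begin{lem}\label{lem:rigid}
Let $N\ge3$ and $k\in\mathcal K$. There are subspaces $L_i\subset\mathbb R^{2N-2}$ with $\dim L_i\ge k_i-1$ such that
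\begin{itemize}
\item[(i)] each $L_i$ contains a vector $d_i$ with entries in $\{0,1\}$ and with some $u$-entry equal to 1;
\item[(ii)] $z=0$ is an isolated solution in $\prod_iL_i$ of the equations $M_j(z)=1$, $\tilde s_j(z)=0$, $1\le j\le N$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\phi(u)=\ln(1+u)-u/(1+u)=u^2/2+O(u^3)$.

First let $k=(2N-1,2,\dots,2)$. Take $L_1=\mathbb R^{2N-2}$. For $i\ge2$ let $L_i$ be spanned by the vector with $u_{1i}=v_{1i}=1$ and all other entries zero. Then (i) holds, and $\ln M_1-\tilde s_1=\sum_{i\ge2}\phi(u_{1i})$. So a small solution has $z_i=0$ for $i\ge2$. The equations with $j\ge2$ then give $z_1=0$.

By symmetry and by increasing $k$, the only other case is $k_i=N+e_i$, where $0\le e_i\le N-2$ and $\sum_ie_i\le N-1$. Let $H_i\subset\mathbb R^N$ be the space of vectors whose $i$th coordinate and whose sum of coordinates are zero. Each $H_i$ has dimension $N-2$, and any two of them span a space of dimension $N-1$. Rado's theorem \cite{Rado} says that a finite family of subspaces has linearly independent representatives if, for every $m$, any $m$ members span a space of dimension at least $m$. Apply it to the family with $e_i$ copies of $H_i$. We get subspaces $E_i\subset H_i$ of dimension $e_i$ whose sum is direct.

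Let $L_i$ consist of the vectors with $u_{ji}$ arbitrary and $v_{ji}=u_{ji}+\zeta_{ji}$, where $(\zeta_{ji})_j\in E_i$. It has dimension $N-1+e_i=k_i-1$ and contains $(1,\dots,1)$. For a small solution, the equation $\ln M_j-\tilde s_j=0$ gives
\begin{equation}\label{second}
\sum_{i\ne j}\zeta_{ji}=\sum_{i\ne j}\phi(u_{ji})+O(|u||\zeta|),\qquad1\le j\le N .
\end{equation}
Since the sum of the $E_i$ is direct, $|\zeta|=O(|u|^2+|u||\zeta|)$, and so $|\zeta|=O(|u|^2)$. Now sum \eqref{second} over $j$. The left side vanishes, because $E_i\subset H_i$. We obtain $|u|^2=O(|u|^3)$. Hence a sufficiently small solution has $u=0$, and then $\zeta=0$.
\end{proof}

\begin{thm}\label{thm:general}
For every $k\in\mathcal K$, $\kappa>1$ and $\bar c>0$, some game with a Polish state space and finite action sets satisfies Assumptions \ref{as:arat} and \ref{as:erg} with these constants and forces $k$.
\end{thm}
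\begin{proof}
For $N=2$ this is Theorem \ref{thm:finite}. Let $N\ge3$, and take $L_i$ and $d_i$ from Lemma \ref{lem:rigid}. Let $\tau$ be so small that $0$ is the only solution in Lemma \ref{lem:rigid}(ii) with entries in $[-\tau,\tau]$. Choose a simplex $\Sigma_i$ of full dimension in $L_i$, with $0$ in its relative interior, such that one vertex is $\tau d_i$ and the others have entries in $[-\tau^2,\tau^2]$. This is possible because multiplying the vertices by positive numbers keeps $0$ in the relative interior.

The actions of player $i$ are the vertices of $\Sigma_i$, with $\tau d_i$ taken twice. Put $\iota(a_i)=1$ and $\iota(a_i)=-1$ on the two copies of $\tau d_i$, and $\iota(a_i)=0$ otherwise. For an action $a_i$ at the vertex $(u_{ji},v_{ji})_{j\ne i}$, define the data at $x^*$ by
\begin{align*}
c_{ji}&=\ln(1+u_{ji}),&b_{ji}&=\frac{v_{ji}}{1+u_{ji}}\qquad(j\ne i),\\
c_{ii}&=-\ln(1+\tau\iota(a_i)),&b_{ii}&=\tau\iota(a_i).
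\end{align*}
Attach the other states as in Proposition \ref{prop:device}. Let $z_i\in\Sigma_i$ be the mean of the vertex chosen by player $i$ at $x^*$. By \eqref{frame}, the cost of the action $a_j$ at $x^*$ is
\begin{equation}\label{star}
M_j(z)\Big(1+\frac{\tilde s_j(z)+\Lambda_j-1}{1+\tau\iota(a_j)}\Big).
\end{equation}
For $z=0$ and $\Lambda_j=1$ this equals 1 for every action. So a stationary equilibrium exists, by Proposition \ref{prop:device}(ii).

Now take any stationary equilibrium. By Proposition \ref{prop:device}(i), all its one-shot costs at $x^*$ are $1+O(\eps)$. Suppose that $\tilde s_j(z)+\Lambda_j-1\ne0$ for some $j$. Then the only minimizer of \eqref{star} is a copy of $\tau d_j$, so $u_{lj}=\tau$ for some $l$. All entries of $z$ are at least $-\tau^2$. Hence
\[
M_l(z)\ge(1+\tau)(1-\tau^2)^N,\qquad\tilde s_l(z)\ge-2N\tau^2 .
\]
If first $\tau$ and then $\eps$ are small enough, the cost of player $l$ is at least $1+\tau/2$, a contradiction.

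Therefore $\tilde s_j(z)=1-\Lambda_j=O(\eps)$ for all $j$, and \eqref{star} gives $M_j(z)=1+O(\eps)$. By the compactness of $\prod_i\Sigma_i$ and the choice of $\tau$, it follows that $z\to0$ as $\eps\to0$, uniformly over all stationary equilibria. For small $\eps$ each $z_i$ thus lies in the relative interior of $\Sigma_i$. So player $i$ uses every vertex of $\Sigma_i$, and there are at least $k_i$ of them.
\end{proof}

Theorems \ref{thm:upper}, \ref{thm:countable}, \ref{thm:finite} and \ref{thm:general} together give our main result.

\begin{thm}\label{thm:main}
Fix $N\ge2$, $\kappa>1$ and $\bar c>0$, and consider the games with $|c_j|\le\bar c$ that satisfy Assumptions \ref{as:arat} and \ref{as:erg}. Let $k\in\mathbb N^N$.
\begin{itemize}
\item[(i)] Some game with a finite or countable state space forces $k$ if and only if $k\in\mathcal K_0$.
\item[(ii)] Some game with a Polish state space forces $k$ if and only if $k\in\mathcal K$.
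\end{itemize}
For $N\ge3$, the largest coordinate and the largest sum of a forced vector are $N+2$ and $3N$ in case (i), and $2N-1$ and $N^2+N-1$ in case (ii).
\end{thm}
\begin{proof}
The equivalences follow from the four theorems, since $\mathcal K_0$ and $\mathcal K$ are closed under decreasing a coordinate. The four upper bounds are immediate from the definitions of these sets. They are attained at $(N+2,2,\dots,2)\in\mathcal K_0$, and at $(2N-1,2,\dots,2)$ and $(N+1,\dots,N+1,N)$ in $\mathcal K$.
\end{proof}

\end{document}
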